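# Hidden Convexity of the Robust Classification Model under Measurement Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust classification model (RCM) contains the support vector machine (SVM), the minimax probability machine (MPM) and Fisher discriminant analysis (FDA), and extends each of them to a non-convex range of parameters. We ask what this extension computes when the classes overlap because of measurement errors. For isotropic noise of unknown distribution, we show that the non-convexity created by the noise is only apparent. The objective is strongly concave in coordinates that cover a hemisphere, and the existing local search algorithm, started from the difference of the class means, converges linearly to the global optimum. We also show that the extension removes the noise. If the noise-free classes are separable and the noise is independent and light-tailed, then the extended $\nu$-SVM recovers the noise-free margin from a number of samples linear in the dimension. No convex RCM can do this, even with infinite data.

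## 1. Introduction

Many linear classifiers separate two convex sets, one built from each class. Takeda, Mitsugi and Kanamori (2012) expressed this through the *robust classification model* (RCM)

$$\max_{w:\|w\|=1} g(w),\qquad g(w)=\min_{x\in\mathcal U}x^\top w, \tag{1}$$

where $\mathcal U$ is a compact convex uncertainty set for the difference of the class means. If $0\notin\mathrm{int}(\mathcal U)$, the optimal value is non-negative and (1) reduces to convex optimization. This *convex case* covers $\nu$-SVM (Schölkopf et al., 2000), MPM (Lanckriet et al., 2002) and FDA. If $0\in\mathrm{int}(\mathcal U)$, the optimal value is negative. This *non-convex case* covers the extended $\nu$-SVM, or E$\nu$-SVM (Perez-Cruz et al., 2003), and variants of MPM and FDA.

The non-convex case is hard in general. It includes computing the width of a simplex, which is NP-hard (Gritzmann & Klee, 1993). Takeda et al. proposed a local search algorithm and proved that it terminates. Takeda and Sugiyama (2008) gave generalization bounds for E$\nu$-SVM and a global algorithm without a polynomial time bound. Iwata et al. (2015) solved the case of two ellipsoids in $\mathbb R^d$ in $O(d^6)$ time. As far as we know, the local search has no global guarantee for E$\nu$-SVM, and no learning problem has been shown to require the non-convex case.

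Takeda et al. motivate their uncertainty sets by measurement errors, but no model of the errors enters their analysis. Our purpose is to take this motivation literally. *What does RCM do when it is the measurement noise that has pushed it into the non-convex case?* We study isotropic noise of unknown distribution, and we evaluate classifiers on noise-free inputs.

Our first contribution is to show that such a problem is a convex problem in disguise. One argument covers SVM, MPM and FDA. It also shows that the local search converges linearly to the global optimum from every point of a hemisphere, although there may be exponentially many local optima elsewhere.

Our second contribution is to show that the non-convex case undoes the noise. The non-convex variants of MPM and FDA return exactly the noise-free directions at suitable parameters. For separable classes, E$\nu$-SVM recovers the noise-free hard margin whenever the noise is independent and has all exponential moments. In contrast, there are separable classes with Gaussian noise on which every convex RCM has error close to $1/2$.

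The unit norm constraint plays the role that it has in total least squares (Golub & Van Loan, 1980) and in orthogonal quantile regression (He & Liang, 2000): isotropic noise looks the same along every unit vector. Bi and Zhang (2004) proposed a different SVM for noisy inputs. Cesa-Bianchi et al. (2010) learn under unknown noise from several noisy copies of each input, and show that one copy is insufficient in general. The idea that extreme observations reveal a noise-free support is due to Goldenshluger and Tsybakov (2004) and Brunel et al. (2021). The multivariate estimator of Brunel et al. needs the noise distribution and takes time exponential in $d$. Our guarantee uses one copy of each input, only a tail bound on the noise, and time polynomial in $d$.

Section 2 proves hidden convexity. Section 3 relates the non-convex models to noise-free classifiers, and Section 4 gives the impossibility results. Section 5 analyzes the local search and treats finite samples. Section 6 concludes.

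## 2. Robust Classification Model under Noise

### 2.1. Problem Settings

Let $X_+,X_-\in\mathbb R^d$, $d\ge2$, be the noise-free inputs of the two classes, and put $\mu=\mathbb EX_+-\mathbb EX_-$. We observe $\widetilde X_\pm=X_\pm+Z_\pm$. All variables have finite second moments and live on an atomless probability space. We work with distributions until Section 5.2.

We assume that the noise is *isotropic*: $(X_\pm,OZ_\pm)$ has the same law as $(X_\pm,Z_\pm)$ for every orthogonal matrix $O$. Its magnitude may depend on the input and on the label. Let $\xi_\pm$ be the first coordinate of $Z_\pm$.

We call the noise *homogeneous* if, in addition, $Z_\pm$ is independent of $X_\pm$ and has the same law in both classes. We then write $\xi$ for a copy of $\xi_\pm$ that is independent of the inputs. Homogeneous noise is *light-tailed* if $\mathbb Ee^{t\xi}<\infty$ for all $t$.

To treat all uncertainty sets together, we describe them by risk functionals, as in Bertsimas and Brown (2009). A *rule* is a real-valued function $S(A,B)$ of two real random variables such that:

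- $S$ depends only on the law of $A$ and the law of $B$;
- $S$ is positively homogeneous and superadditive;
- $S(A+a,B+b)=S(A,B)+a+b$ for constants $a,b$.

A rule defines a noisy and a noise-free objective,

$$g(w)=S(w^\top\widetilde X_+,-w^\top\widetilde X_-),\qquad g_0(w)=S(w^\top X_+,-w^\top X_-).$$

Both are concave and positively homogeneous, so each has the form (1) for a unique $\mathcal U$. Table 1 lists the rules behind the sets of Takeda et al. There, for $0<\nu\le1$,

$$T_\nu(A)=\min\{\mathbb E[QA]\mid 0\le Q\le1/\nu,\ \mathbb EQ=1\} \tag{2}$$

is the mean of the lowest $\nu$-fraction of $A$. For two samples of equal size, (2) gives the reduced convex hulls of $\nu$-SVM.

*Table 1.* Rules for existing classifiers.

| Uncertainty set | $S(A,B)$ | Classifier |
|---|---|---|
| Reduced convex hulls | $T_\nu(A)+T_\nu(B)$ | (E)$\nu$-SVM |
| Two ellipsoids | $\mathbb EA+\mathbb EB-\kappa_+\sqrt{\mathrm{Var}A}-\kappa_-\sqrt{\mathrm{Var}B}$ | MPM |
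| One ellipsoid | $\mathbb EA+\mathbb EB-\zeta\sqrt{\mathrm{Var}A+\mathrm{Var}B}$ | FDA |
| Convex hulls (bounded data only) | $\operatorname{ess\,inf}A+\operatorname{ess\,inf}B$ | Hard-margin SVM |

The noise is responsible for the non-convexity when the noise-free RCM has a positive optimal value, that is,

$$g_0(u)\ge\gamma>0\quad\text{for some unit vector }u. \tag{3}$$

The learner does not know $u$. We call the classes *separable with margin $\gamma$* if $u^\top X_+\ge a+\gamma$ and $u^\top X_-\le a$ almost surely, for some unit $u$ and real $a$. In that case E$\nu$-SVM satisfies (3) for every $\nu$.

### 2.2. Hidden Convexity of RCM

We say that $H:\mathbb R^d\to\mathbb R$ has *slope* $\gamma'$ if $H(w+su)\ge H(w)+\gamma's$ for all $w$ and all $s\ge0$. The main step is to extend $g$ from the sphere in a non-homogeneous way.

**Lemma 2.1.** *The function*

$$G(w)=S(w^\top X_++\xi_+,\,-w^\top X_-+\xi_-)$$

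*is concave on $\mathbb R^d$ and equals $g$ on the unit sphere. Under (3), it has slope $\gamma$.*

*Proof.* $S$ is concave and its arguments are affine in $w$. For unit $w$, isotropy shows that $(X_\pm,\pm w^\top Z_\pm)$ has the law of $(X_\pm,\xi_\pm)$, so $G(w)=g(w)$. Superadditivity gives $G(w+su)\ge G(w)+sg_0(u)$. □

**Lemma 2.2.** *Let $H$ be concave with slope $\gamma'>0$. Then $H$ has a unique maximizer $v$ on the unit sphere. It satisfies $u^\top v>0$ and*

$$H(v)-H(w)\ge\gamma'\,\frac{1-v^\top w}{u^\top v}\quad\text{for all unit }w. \tag{4}$$

*Proof.* Let $v$ maximize $H$ over the unit ball. By optimality, $H$ has a supergradient $\alpha v$ at $v$ with $\alpha\ge0$, and with $\alpha=0$ if $\|v\|<1$. Then
$$\gamma'\le H(v+u)-H(v)\le\alpha\,u^\top v.$$
Hence $\|v\|=1$, $u^\top v>0$ and $\alpha\ge\gamma'/u^\top v$. The inequality $H(w)\le H(v)+\alpha v^\top(w-v)$ gives (4), and (4) gives uniqueness. □

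The next theorem holds whatever the sign of the optimal value. Its coordinates were used by Sun et al. (2017) to obtain local convexity in dictionary learning. Here they work on a whole hemisphere.

**Theorem 2.3.** *Assume (3).*

*(i) RCM (1) has a unique optimal solution $w^*$. It satisfies $u^\top w^*>0$ and $g(w^*)-g(w)\ge\frac\gamma2\|w-w^*\|^2$ for all unit $w$.*

*(ii) The function $\phi(p)=g\big(p+\sqrt{1-\|p\|^2}\,u\big)$ is $\gamma$-strongly concave on $\{p\mid p^\top u=0,\ \|p\|\le1\}$. In particular, $w^*$ is the only local optimum with $u^\top w\ge0$.*

*Proof.* Part (i) is Lemma 2.2 for $H=G$.

For (ii), note that $\bar G(w)=G(w)-\gamma u^\top w$ is concave and non-decreasing in the direction $u$. The function $h(p)=\sqrt{1-\|p\|^2}$ is $1$-strongly concave. Therefore $\bar G(p+h(p)u)$ is concave in $p$, and $\phi(p)=\bar G(p+h(p)u)+\gamma h(p)$ is $\gamma$-strongly concave. □

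The restriction to a hemisphere is needed. Let $X_-=0$, and let $X_+$ be uniform on $P=\{x\mid\|x\|_1\le1,\ x_d\ge\gamma\}$ with $\gamma<1/d$. Take the convex hull rule and noise uniform on the unit ball. Then $g(w)=\min_{x\in P}x^\top w-2$ on the sphere. Each point $(\pm1,\dots,\pm1,1)/d$ lies in the relative interior of a facet of $P$ and is normal to that facet. The opposite directions are therefore $2^{d-1}$ strict local optima, none of them global.

Isotropy is also needed. Let $Z$ be any centrally symmetric noise, and take $X_\pm=\pm\gamma u/2$. Then E$\nu$-SVM has $g(w)=\gamma u^\top w+2f(w)$, where $f(w)=T_\nu(w^\top Z)$ is even. Suppose that $\phi$ is concave for all $u,\gamma,\nu$, and let $\gamma\to0$. We get $f(u)\ge f(v)$ for orthonormal $u,v$, and equality follows by exchanging them. Concavity then makes $f$ constant on each half-circle through $v,u,-v$, and hence on the sphere. The values $T_\nu$, $0<\nu\le1$, determine a law, so $Z$ is isotropic by the Cramér–Wold theorem.

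## 3. Relation to Noise-Free Classifiers

In this section the noise is homogeneous.

### 3.1. Minimax Probability Machine and Fisher Discriminant Analysis

Suppose that $X_\pm$ have positive definite covariance matrices $\Sigma_\pm$, and let $\sigma^2=\mathbb E\xi^2>0$.

**Theorem 3.1.** *Let $w$ solve the noise-free RCM with two ellipsoids, parameters $\kappa_\pm>0$ and optimal value $V\ge0$. Put $s_\pm=\|\Sigma_\pm^{1/2}w\|$. Then $w$ is the unique solution of the noisy RCM with parameters $\kappa'_\pm=\kappa_\pm\sqrt{1+\sigma^2/s_\pm^2}$. The optimal value of that problem is $V-\sigma^2(\kappa_+/s_++\kappa_-/s_-)$.*

*Proof.* For the parameters $\kappa'_\pm$, Lemma 2.1 gives the strictly concave function

$$G(v)=\mu^\top v-\sum_\pm\kappa'_\pm\sqrt{v^\top\Sigma_\pm v+\sigma^2}.$$

The choice of $\kappa'_\pm$ makes $\nabla G(w)=\nabla g_0(w)$. This vector equals $Vw$, by the Lagrange condition and the homogeneity of $g_0$. Thus $G(v)<G(w)+V(w^\top v-1)\le G(w)$ for every unit $v\ne w$. Substitution gives the value. □

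MPM is the case $V=0$. Its noise-free direction is therefore found in the non-convex case of the noisy problem. The same proof applies to FDA, with $\zeta'=\zeta\sqrt{1+2\sigma^2/w^\top(\Sigma_++\Sigma_-)w}$.

### 3.2. E$\nu$-SVM and Hard-Margin SVM

The parameters in Theorem 3.1 depend on the noise level. For E$\nu$-SVM, the optimal values themselves identify a good parameter. Write $g_\nu$ for the objective and $V(\nu)$ for the optimal value. The mid-point bias of Takeda et al. is

$$b_\nu(w)=\tfrac12\big(T_\nu(-w^\top\widetilde X_-)-T_\nu(w^\top\widetilde X_+)\big).$$

We write $[z]_+=\max\{z,0\}$.

**Theorem 3.2.** *Let the classes be separable with margin $\gamma$, and let $0<\epsilon<1$.*

*(i) For $0<\nu\le\epsilon$ and any unit $w$, put $b=b_\nu(w)$ and*

$$c=g_\nu(w)+[\gamma-V(\nu/\epsilon)]_+. \tag{5}$$

*Then $\Pr\{\pm(w^\top X_\pm+b)<c/2\}\le\epsilon$ for both classes.*

*(ii) For every integer $K\ge1$, there is $k\in\{1,\dots,K\}$ such that the optimal solution for $\nu=\epsilon^k$ has*

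$$c\ge\gamma-2|T_{\epsilon^K}(\xi)|/K. \tag{6}$$

*If the noise is light-tailed, the right-hand side tends to $\gamma$ as $K\to\infty$.*

*Proof.* For $0<\alpha\le1$ we have $T_\alpha(\xi)\le\mathbb E\xi=0$ and

$$V(\alpha)\ge g_\alpha(u)\ge\gamma+2T_\alpha(\xi). \tag{7}$$

Hence $-2T_\alpha(\xi)\ge[\gamma-V(\alpha)]_+$.

(i) Let $A=w^\top X_+$, and choose $q$ with $\Pr\{A<q\}\le\epsilon\le\Pr\{A\le q\}$. Let $Q$ be a function of $\xi$ that attains $T_{\nu/\epsilon}(\xi)$ in (2). By independence, the weight $Q\,\mathbf 1\{A\le q\}/\Pr\{A\le q\}$ has mean one, and it is at most $1/\nu$. Therefore

$$T_\nu(w^\top\widetilde X_+)=T_\nu(A+\xi)\le q+T_{\nu/\epsilon}(\xi).$$

Adding $b$ turns the left-hand side into $g_\nu(w)/2$. Thus $q+b\ge g_\nu(w)/2-T_{\nu/\epsilon}(\xi)\ge c/2$, which proves the claim for the positive class. The negative class is treated in the same way.

(ii) Let $c_k$ be the value of (5) at the optimal solution for $\nu=\epsilon^k$, and put $\bar V_k=\min\{V(\epsilon^k),\gamma\}$. Then

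$$c_k\ge\gamma+\bar V_k-\bar V_{k-1}. \tag{8}$$

By (7), $\bar V_0=\gamma$ and $\bar V_K\ge\gamma+2T_{\epsilon^K}(\xi)$. Averaging (8) over $k$ gives (6).

Finally, for any weight $Q$ in (2) and $t>0$, Jensen's inequality and the symmetry of $\xi$ give $e^{-t\mathbb E[Q\xi]}\le\mathbb Ee^{t\xi}/\nu$. Hence

$$|T_\nu(\xi)|\le\big(\log(1/\nu)+\log\mathbb Ee^{t\xi}\big)/t. \tag{9}$$

For light-tailed noise, it follows that $\limsup_K|T_{\epsilon^K}(\xi)|/K\le\log(1/\epsilon)/t$ for every $t>0$. □

Now let the noise be light-tailed and let $\gamma$ be the largest margin. Send $\epsilon\to0$, with $K$ so large that the loss in (6) tends to zero. The resulting pairs $(w,b)$ stay bounded, and by Fatou's lemma every limit point satisfies $\pm(w^\top X_\pm+b)\ge\gamma/2$ almost surely. These E$\nu$-SVM classifiers therefore converge to the hard-margin SVM of the noise-free distribution.

## 4. Statistical Limits of RCM

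We now show that neither the non-convexity nor the tail condition can be removed. The *error* of $(w,b)$ is the average of its misclassification probabilities on $X_+$ and $X_-$. In both theorems, the rule and the bias may be chosen with full knowledge of the distribution. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.1.** *For all $\gamma,\sigma>0$, there are classes in $\mathbb R^2$, separable with margin $\gamma$, that have the following property under $N(0,\sigma^2I)$ noise. For every rule that puts RCM in the convex case, every optimal solution, with any bias, has error at least $\Phi(-\gamma\sqrt{1+\sigma^{-2}})$.*

*Proof.* Put $a=\gamma\sqrt{1+\sigma^{-2}}$ and $\mu=(a,\gamma)$. Let $X_\pm=\pm\mu/2+(Y,0)$ with $Y$ standard normal. The second coordinate separates the classes with margin $\gamma$.

The observed classes are Gaussian with covariance $\Sigma=\mathrm{diag}(1+\sigma^2,\sigma^2)$. Every rule therefore gives

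$$g(w)=\mu^\top w-\kappa\sqrt{w^\top\Sigma w},\qquad\kappa=-S(Y,Y).$$

Here $\kappa\ge0$, because $0=S(0,0)\ge S(Y,Y)+S(-Y,-Y)=-2\kappa$.

At an optimal $w$ with value $V\ge0$, the Lagrange condition reads $\mu=(\alpha\Sigma+VI)w$ with $\alpha\ge0$. Hence $w_1,w_2>0$ and $w_2/w_1\le(\gamma/a)(1+\sigma^{-2})=a/\gamma$. This gives $\mu^\top w/(2w_1)\le a$. Since $w^\top X_\pm\sim N(\pm\mu^\top w/2,\,w_1^2)$, every bias has error at least $\Phi(-a)$. □

The bound exceeds $0.07$ whenever $\gamma\le\sigma\le1$, and it tends to $1/2$ as $\gamma\to0$. On the same distributions, E$\nu$-SVM attains arbitrarily small error by Theorem 3.2.

A rule is *monotone* if it is non-decreasing in $A$ and $B$. This holds whenever $S$ is a minimum of non-negatively weighted means, as in (2).

**Theorem 4.2.** *Suppose that the noise is homogeneous and not light-tailed, and that the distribution function $\Psi$ of $\xi$ is log-concave. For every $\epsilon>0$, there are bounded classes, separable with a positive margin, on which every optimal solution of every monotone rule, with any bias, has error at least $1/2-\epsilon$.*

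*Proof.* The concave function $\log\Psi$ is finite, and its supergradients lie in some bounded interval $[0,t]$. Otherwise the symmetric variable $\xi$ would have all exponential moments.

Let $Y$ be uniform on $[-r,r]$, and let $e_1,e_2$ be coordinate vectors. Put $\mu=\epsilon r(e_1+e_2)$ and $X_\pm=\pm\mu/2+Ye_1$. These classes are separable with margin $\epsilon r$. For a unit $w$, put $Y'=w_1Y$, so that
$$g(w)=\mu^\top w+S(Y'+\xi,Y'+\xi).$$

Let $a=tr^2/2$. For real $s$, let $h$ be a supergradient of $\log\Psi$ at $s+a$. Since $\mathbb Ee^{-hY'}\le e^{h^2r^2/2}\le e^{ha}$, we have

$$\Pr\{Y'+\xi\le s\}=\mathbb E\Psi(s-Y')\le\Psi(s+a)\,\mathbb Ee^{-h(Y'+a)}\le\Psi(s+a).$$

So $Y'+\xi$ stochastically dominates $\xi-a$, and monotonicity gives $S(Y'+\xi,Y'+\xi)\ge S(\xi,\xi)-tr^2$. On the other hand, $\xi$ is the average of $Y'+\xi$ and $-Y'+\xi$, which have the same law. Concavity therefore gives $S(Y'+\xi,Y'+\xi)\le S(\xi,\xi)$.

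It follows that every optimal $w$ satisfies $\mu^\top w\ge\|\mu\|-tr^2$. For small $r$, chosen independently of $S$, this forces $w_1\ge1/2$. Then $w^\top X_\pm$ are uniform on two intervals of equal length at least $r$, whose centers differ by at most $\sqrt2\epsilon r$. Their total variation distance is at most $\sqrt2\epsilon$, so the error is at least $(1-\sqrt2\epsilon)/2$. □

An example is noise with density proportional to $e^{-\|z\|}$. For log-concave noise, Theorems 3.2 and 4.2 give a dichotomy: either E$\nu$-SVM learns all separable classes, or no monotone rule does.

## 5. Solution Method for RCM

### 5.1. Global Convergence of the Local Search

Suppose that $0\in\mathrm{int}(\mathcal U)$. The following is the algorithm of Takeda et al. (2012), without its stopping test. For E$\nu$-SVM on a sample, Step 2 is a linear program.

**Algorithm 5.1.**

**Step 1:** Take a unit vector $w_0$ and set $t=0$.

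**Step 2:** Find a maximizer $\widehat w$ of $g$ on the hyperplane $w_t^\top w=1$.

**Step 3:** Set $w_{t+1}=\widehat w/\|\widehat w\|$, increase $t$ by one, and return to Step 2.

The maximizer exists because $g(w)\le-r\|w\|$ for some $r>0$. Put $\lambda_t=-g(\widehat w)$. Since $w_t$ is feasible in Step 2 and $\|\widehat w\|\ge1$, we have

$$0<-g(w_{t+1})\le\lambda_t\le-g(w_t). \tag{10}$$

Moreover,

$$g(v)+\lambda_tw_t^\top v\le0\ \text{ for all }v,\quad\text{with equality at }v=w_{t+1}. \tag{11}$$

This follows from homogeneity when $w_t^\top v>0$, and from $g\le0$ otherwise. We write $s_t=u^\top w_t$.

**Theorem 5.2.** *Assume (3) and $0\in\mathrm{int}(\mathcal U)$. If $s_0>0$ and $L=-g(w_0)$, then*

$$\|w_t-w^*\|^2\le\frac4{s_0}\Big(\frac L{L+\gamma}\Big)^t.$$

*Proof.* Suppose that $s_t>0$. The function $H(v)=G(v)+\lambda_tw_t^\top v$ is concave with slope $\gamma+\lambda_ts_t$. By (11), its maximizer on the sphere is $w_{t+1}$. Lemma 2.2 gives $s_{t+1}>0$.

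Put $D_t=(1-w_t^\top w^*)/s_t$. By (4), $g(w_{t+1})\le g(w^*)$ and $w_t^\top w_{t+1}\le1$,

$$(\gamma+\lambda_ts_t)D_{t+1}\le H(w_{t+1})-H(w^*)\le\lambda_t(1-w_t^\top w^*)=\lambda_ts_tD_t.$$

By (10), $\lambda_ts_t\le L$. Hence $D_{t+1}\le D_tL/(L+\gamma)$. Finally, $D_0\le2/s_0$ and $\|w_t-w^*\|^2\le2D_t$. □

A valid starting point is available without knowing $u$. Every rule in Table 1 satisfies $g_0(u)\le\mu^\top u$, and the noise does not change $\mu$. So $w_0=\mu/\|\mu\|$ has $s_0\ge\gamma/\|\mu\|$.

In the coordinates of Theorem 2.3, $(1-w_t^\top v)/s_t$ is the Bregman divergence of $-\sqrt{1-\|p\|^2}$. Algorithm 5.1 is thus a Bregman proximal method in coordinates that it never computes. Seen this way, the proof is the three-point argument of Chen and Teboulle (1993), combined with relative strong convexity (Lu et al., 2018).

An empirical distribution does not have exactly isotropic noise. The next theorem needs only that the objective is uniformly close to $g$.

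**Theorem 5.3.** *Assume (3). Let $\hat g$ be the objective of any non-convex RCM with $|\hat g-g|\le\delta$ on the unit sphere. Run Algorithm 5.1 on $\hat g$ from a point with $s_0\ge0$. If $L\ge\max\{\gamma,-\hat g(w_0)\}$ and $\delta\le\gamma^2/(4L)$, then*

$$g(w^*)-g(w_t)\le2L\exp\Big(-\frac{\gamma^2t}{4L^2}\Big)+\frac{8L^2\delta}{\gamma^2}.$$

*Proof.* Put $a=\gamma/(2L)\le1/2$ and $\theta=a^2$. We first show by induction that $s_t\ge-a$.

Assume this for $t$. Let $\lambda=\lambda_t\in(0,L]$ and $H(v)=G(v)+\lambda w_t^\top v$. The slope $\gamma'=\gamma+\lambda s_t$ of $H$ satisfies

$$\gamma'\ge\gamma/2,\qquad\gamma'/\lambda\ge2a+s_t\ge a. \tag{12}$$

Applying (11) to $\hat g$ gives

$$H(w_{t+1})\ge H(v)-2\delta\quad\text{for all unit }v. \tag{13}$$

If $s_{t+1}<0$, take the reflection $v=w_{t+1}+2|s_{t+1}|u$ in (13). We get $2|s_{t+1}|\gamma'\le2\delta$, so $|s_{t+1}|\le2\delta/\gamma\le a$. This completes the induction.

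Next we construct a comparison point for (13). Put

$$e=1-w_t^\top w^*\in[0,2],\qquad z=(1-\theta)w_t+\theta w^*,\qquad r=\lambda\theta e/\gamma'.$$

Then $\|z\|^2=1-2\theta(1-\theta)e$, and $0\le r\le2a$ by (12). Since $a\le1/2$, we have $a+\theta\le2a(1-\theta)$. Therefore

$$r/2+u^\top z\le a+\theta+(1-\theta)s_t\le(1-\theta)(2a+s_t)\le(1-\theta)\gamma'/\lambda.$$

It follows that $\|z+ru\|^2=\|z\|^2+2r(r/2+u^\top z)\le1$. So $v=z+r'u$ is a unit vector for some $r'\ge r$. Using the concavity of $G$ and $w_t^\top z=1-\theta e$, we obtain

$$H(v)\ge H(z)+\gamma'r\ge(1-\theta)g(w_t)+\theta g(w^*)+\lambda.$$

Also $H(w_{t+1})\le g(w_{t+1})+\lambda$. By (13), the gap $\Delta_t=g(w^*)-g(w_t)$ satisfies
$$\Delta_{t+1}\le(1-\theta)\Delta_t+2\delta.$$
Since $\hat g(w^*)<0$, we have $\Delta_0\le L+2\delta\le2L$. Summing the recursion proves the theorem. □

### 5.2. Learning from Finite Samples

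We are given $n$ independent noisy samples from each class and a lower bound $\gamma$ on the margin. The following method selects $\nu$ by the empirical version of (5).

**Algorithm 5.4.**

**Step 1:** For $k=1,\dots,K$, form the empirical E$\nu$-SVM with $\nu=\epsilon^k$. In the convex case, solve it exactly. Otherwise, run $N$ iterations of Algorithm 5.1 from the normalized difference of the sample means. Let $w^{(k)}$ be the result and $v_k$ its empirical objective value.

**Step 2:** Set $v_0=\gamma$, and choose the $k$ that maximizes $\hat c_k=v_k+[\gamma-v_{k-1}]_+$.

**Step 3:** Output $w=w^{(k)}$ and its empirical mid-point bias $b$.

**Theorem 5.5.** *Let the noise be homogeneous, let the classes be separable with margin $\gamma$, and let $\mathbb E(w^\top\widetilde X_\pm)^2\le R^2$ for all unit $w$. Fix $\epsilon\in(0,1/2]$ and $\tau,\beta\in(0,1)$. Let $K$ satisfy $|T_{\epsilon^K}(\xi)|\le\tau\gamma K/4$, as all large $K$ do for light-tailed noise, and put $\nu_0=\epsilon^K$. There is an absolute constant $C$ such that, if*

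$$n\ge\frac{C\,dR^6}{\beta^3\tau^2\gamma^6\nu_0^5},\qquad N\ge\frac{CR^2}{\gamma^2\nu_0}\log\frac{CR}{\tau\gamma\nu_0},$$

*then with probability at least $1-\beta$ the output of Algorithm 5.4 satisfies*

$$\Pr\{\pm(w^\top X_\pm+b)<(1-\tau)\gamma/2\}\le\epsilon\quad\text{for both classes.}$$

*Proof.* Put $L=3R/\sqrt{\nu_0}$, $\delta=\tau\gamma^3/(256L^2)$ and $\Delta=\tau\gamma/16$. Since $\gamma\le2R\le L$, we have $\delta\le\min\{R,\ \tau\gamma/256,\ \gamma^2/(4L)\}$.

We claim that, with probability at least $1-\beta$, the empirical and true values of $T_\nu(\pm w^\top\widetilde X_\pm)$ differ by at most $\delta/2$ for all unit $w$ and all $\nu\in\{1,\epsilon,\dots,\epsilon^K\}$. For $\nu\le1/2$ we use the formula

$$T_\nu(A)=\max_\rho\{\rho-\mathbb E[\rho-A]_+/\nu\},$$

where the maximum is attained at a $\nu$-quantile (Rockafellar & Uryasev, 2002). Such a quantile satisfies $\rho^2\le\mathbb EA^2/\nu$.

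Fix a class, with samples $x_1,\dots,x_n$. By Markov's inequality, the sample mean of $\|x_i\|^2$ is at most $6dR^2/\beta$, except with probability $\beta/6$. Then both the true and the empirical maximum can be restricted to $|\rho|\le\rho_0:=R\sqrt{6d/(\beta\nu_0)}$.

By symmetrization and contraction (Ledoux & Talagrand, 1991, Theorem 4.12), the expected uniform deviation of the sample mean of $[\rho-w^\top x]_+$ is at most

$$4\,\mathbb E\sup_{\|w\|\le1,\,|\rho|\le\rho_0}\Big|\frac1n\sum_i\omega_i(\rho-w^\top x_i)\Big|\le\frac{4(\rho_0+R\sqrt d)}{\sqrt n}\le\frac{8\rho_0}{\sqrt n},$$

where the $\omega_i$ are independent random signs. So the deviation of $T_\nu$ is at most $48\rho_0/(\beta\nu_0\sqrt n)\le\delta/2$, except with a further probability $\beta/6$. For $\nu=1$, the deviation is bounded by that of the sample mean. This is at most $6R\sqrt{d/n}/\beta\le\delta/2$, except with probability $\beta/6$. A union bound over both classes proves the claim, which we now assume.

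The Cauchy–Schwarz inequality in (2) gives $|g_\nu|\le2R/\sqrt\nu$ on the sphere, so the empirical objectives are bounded there by $L$. The difference $\hat\mu$ of the sample means satisfies $u^\top\hat\mu\ge\gamma-\delta>0$. Theorem 5.3 therefore applies, and gives

$$g_{\epsilon^k}(w^{(k)})\ge V(\epsilon^k)-\Delta.$$

The same bound holds when Step 1 solves the problem exactly, because $2\delta\le\Delta$. Hence $|v_k-V(\epsilon^k)|\le\Delta+\delta$ for $k\ge1$.

We average $\hat c_k$ over $k$ as in (8) and use (7). The selected index then satisfies
$$\hat c_k\ge\gamma-\tau\gamma/2-\Delta-\delta.$$
The value of (5) at $w^{(k)}$ satisfies $c\ge\hat c_k-\Delta-2\delta$; for $k=1$, both brackets vanish. The empirical bias is within $\delta/2$ of $b_{\epsilon^k}(w^{(k)})$. Since

$$c-\delta\ge\gamma-\tau\gamma/2-2\Delta-4\delta\ge(1-\tau)\gamma,$$

the result follows from Theorem 3.2(i). □

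If $\mathbb Ee^{t\xi}\le e^{\sigma^2t^2/2}$ for all $t$, then (9) shows that $K=\lceil32\sigma^2\log(1/\epsilon)/(\tau\gamma)^2\rceil$ suffices. One algorithm thus works for every such noise. Its sample size is linear in $d$, and the number of iterations does not depend on $d$. The noise vector may have length $\sigma\sqrt d$, far larger than the margin.

## 6. Conclusions

We gave the non-convex case of RCM an interpretation as a correction for measurement noise. When isotropic noise causes the non-convexity, the problem has hidden convexity and the existing local search solves it globally. For separable classes with homogeneous light-tailed noise, E$\nu$-SVM recovers the noise-free margin, while every convex RCM can fail.

The finite-sample bounds are exponential in $(\sigma/\gamma)^2\log^2(1/\epsilon)$, and we do not claim that they are optimal. On a finite sample, the local search is shown to be nearly optimal, not exactly optimal. It would be useful to know how much of Theorem 2.3 survives when the noise-free problem is itself slightly non-convex.
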